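# A Characterization of Proximity in Convex Minimization by Continuous Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A proximity theorem bounds the distance between the discrete and the continuous minimizers of a convex function. Such theorems are known for particular classes, including separable, L$^\natural$-convex and M$^\natural$-convex functions. In this paper we determine which closed convex functions of superlinear growth on $\mathbf R^n$ have a proximity theorem that holds for all linear perturbations and all translated and scaled integer lattices. The best bound is at least half of, and at most $O(n^4\log^3(2n))$ times, the sensitivity of the continuous minimizer to a single hyperplane constraint with an integer normal. For a $C^2$ function with positive definite Hessians, the bound is therefore determined, up to a polynomial factor, by the Hessians taken one at a time. It is finite exactly when every Hessian is that of a separable function of a fixed finite set of integer linear forms. The worst ratio of proximity to sensitivity is $\Theta(n)$ for positive definite quadratic functions, but $\Omega(n^{3/2})$ in general.

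## 1 Introduction

The continuous relaxation approach minimizes a convex function over $\mathbf R^n$ and then searches for an integer minimizer nearby. It is justified by a proximity theorem. Cook, Gerards, Schrijver and Tardos [5] proved such a theorem for linear programs (see [4] for refinements), and Hochbaum and Shanthikumar [7] proved one for separable convex programs. Moriguchi and Tsuchimura [14] passed to nonseparable functions and gave the bound $n$ for L$^\natural$-convex and M$^\natural$-convex functions. The M-convex case was developed further in [13]. Related theorems for scaling cover L$_2$-convex, M$_2$-convex and integrally convex functions [12, 16]. Each of these results is a sufficient condition that rests on the structure of its class. For general convex programs, Kocuk and Morán Ramírez [10] study the gap between the optimal values.

As noted in [14], the two minimizers of a general convex function can be far apart. This paper identifies the property that keeps them close. Add one constraint $w\cdot x=\beta$, with $w\in\mathbf Z^n$, to the continuous problem. The *sensitivity* of the function measures how far the minimizer can move per unit of violation of this constraint. For closed convex functions of superlinear growth, we show that sensitivity and proximity agree up to a polynomial factor in $n$. Both are taken over all linear perturbations, and proximity is also taken over all translates and dilates of $\mathbf Z^n$. No separability, polyhedrality or discrete convexity is assumed.

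L$^\natural$-convex and M$^\natural$-convex functions have sensitivity at most one in the $\ell_\infty$-norm. This gives a common explanation of their proximity theorems, although not of the linear constants. For smooth functions the characterization is an explicit test on the Hessian, and it yields a qualitative converse to the theorem of Hochbaum and Shanthikumar: proximity forces separability to second order. It also shows that proximity is preserved by sums and infimal convolutions, with bounds independent of the number of terms. For quadratic functions we obtain the optimal factor $O(n)$, and we show that no linear factor is possible in general. The optimal exponent, which lies between $3/2$ and $4$, remains open. We make no claim about the cost of the discrete search that follows the relaxation.

The main proof joins the two minimizers by perturbing the function along one integer direction at a time. It borrows the recursion on flat directions from Lenstra [11], triangular rounding from Babai [1], and Dirichlet's pigeonhole argument. Measuring a path by the progress of integer linear functions goes back to diameter bounds for lattice polytopes [9]. The quadratic case rests on the work of Regev and Stephens-Davidowitz [17].

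## 2 Preliminaries

We fix a norm with $\|x\|_\infty\le\|x\|\le\|x\|_1$, for example any $\ell_p$-norm. The Euclidean norm is $|x|$, and $C$ denotes absolute constants.

Throughout, a *convex function* $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is closed and proper and has superlinear growth, that is, $f(x)/|x|\to\infty$ as $|x|\to\infty$. The growth condition holds whenever $\operatorname{dom}f$ is bounded. We write $f[-p](x)=f(x)-p\cdot x$.

The conjugate $g(p)=\sup_x\{p\cdot x-f(x)\}$ is finite, and $\arg\min f[-p]=\partial g(p)$. This set is a single point exactly when $g$ is differentiable at $p$, which is the case almost everywhere [19].

We call $f$ *smooth* if it is finite and $C^2$ with positive definite Hessian $H(x)$. Then $\nabla g$ is the inverse of $\nabla f$, and $g$ is smooth with Hessian $H(x)^{-1}$ at $\nabla f(x)$.

### 2.1 Proximity and Sensitivity

A *grid* is a set $\Gamma=b+\alpha\mathbf Z^n$ with $b\in\mathbf R^n$ and $\alpha>0$. The *proximity constant* of $f$ is

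$$
\operatorname{prox}(f)=\sup_{p,\Gamma}\ \frac1\alpha\, d_{\mathrm H}\Bigl(\arg\min_{\mathbf R^n}f[-p],\ \arg\min_{\Gamma}f[-p]\Bigr),
$$

where $d_{\mathrm H}$ is the Hausdorff distance for $\|\cdot\|$ and $\Gamma$ ranges over the grids meeting $\operatorname{dom}f$. Suppose that a class of functions is closed under translation, dilation and addition of linear functions. Then the supremum of $\operatorname{prox}(f)$ over the class is the best constant in a two-sided proximity theorem for that class on $\mathbf Z^n$.

The *sensitivity* $\operatorname{sens}(f)$ is the least $\kappa\ge0$ with the following property, or $+\infty$ if there is none.

**(SENS)** If $p\in\mathbf R^n$, $w\in\mathbf Z^n$, $\tau\ge0$, and the functions $f[-p]$ and $f[-p-\tau w]$ have unique minimizers $x$ and $x'$, then

$$
\|x'-x\|\le\kappa\; w\cdot(x'-x). \tag{1}
$$

Here $x'$ minimizes $f[-p]$ on the hyperplane through $x'$ with normal $w$, and $w\cdot(x'-x)$ is the amount by which $x$ violates that constraint.

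Both quantities are unchanged by translating or dilating the variable and by adding an affine function.

### 2.2 Lattices

We write $L^*$ for the dual of a lattice $L$.

**Theorem 2.1** (flatness theorem; Theorem 8 in [18]). *There are numbers $\omega_n=O(n\log^2(2n))$ with the following property. Let $L$ be a full lattice in a space of dimension at most $n$, and let $K$ be a convex body with no point of $L$ in its interior. Then some nonzero $w\in L^*$ satisfies $\max_K w\cdot x-\min_K w\cdot x\le\omega_n$.*

A linear bound on $\omega_n$ has been announced in [20]. Any improvement carries over to Theorem 3.1.

A lattice is *stable* if its determinant is $1$ and every sublattice has determinant at least $1$.

**Theorem 2.2.** *(i) Every lattice $L$ has a chain of primitive sublattices $\{0\}=L_0\subset\dots\subset L_m=L$ such that the projection of $L_j$ orthogonal to $L_{j-1}$ is $r_j$ times a stable lattice, with $r_1<\dots<r_m$. The dual of a stable lattice is stable.*

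*(ii) A stable lattice of rank $d$ has Euclidean covering radius at most $C\sqrt d$.*

For (i), see [18, Section 2.2]. For (ii), the covering radius is bounded in [17, Section 6] by $C\sqrt d$ times the slicing constant, and that constant is bounded by [8].

**Theorem 2.3** (Minkowski reduction; see [3, Chapter 12]). *There are a rational polyhedral cone $\mathcal M_n$ of positive semidefinite matrices and a number $c_n>0$ with the following property. Every positive definite $H$ has a unimodular integer matrix $V$ such that $M=V^\top HV$ lies in $\mathcal M_n$ and satisfies $|M_{kj}|\le M_{jj}$ and $\xi^\top M\xi\ge c_n\sum_jM_{jj}\xi_j^2$ for all $j,k,\xi$.*

## 3 Proximity Theorems

Section 3.1 states the characterization, and Section 3.2 treats smooth functions and the consequences. The proofs are collected in Section 3.3.

### 3.1 General Convex Functions

Put $R_n=Cn^3\omega_n\log(2n)=O(n^4\log^3(2n))$, where $C$ is sufficiently large. The following is the main theorem.

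**Theorem 3.1.** *Every convex function $f$ satisfies*

$$
\operatorname{prox}(f)\le R_n\operatorname{sens}(f).
$$

*In particular, if $\operatorname{dom}f$ meets $\mathbf Z^n$, then every continuous minimizer is within distance $R_n\operatorname{sens}(f)$ of an integer minimizer, and conversely.*

The opposite inequality holds with no dependence on the dimension.

**Theorem 3.2.** *Every convex function $f$ satisfies $\operatorname{sens}(f)\le2\operatorname{prox}(f)$.*

Thus a large distance between the two minimizers, caused by $n$ integrality constraints together, is always witnessed by a single hyperplane, possibly for a different linear perturbation.

### 3.2 Smooth Convex Functions

For positive definite $H$, write $q_H(u)=\frac12u^\top Hu$.

**Theorem 3.3.** *If $f$ is smooth, then*

$$
\operatorname{sens}(f)=\sup_{x\in\mathbf R^n}\ \sup_{0\ne w\in\mathbf Z^n}\frac{\|H(x)^{-1}w\|}{w^\top H(x)^{-1}w}. \tag{2}
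$$

*Consequently, each of $\operatorname{prox}(f)$ and $\sup_x\operatorname{prox}(q_{H(x)})$ is at most $2R_n$ times the other.*

For quadratic functions the factor $R_n$ can be replaced by a linear one.

**Theorem 3.4.** *Every positive definite $H$ satisfies $\operatorname{prox}(q_H)\le Cn\operatorname{sens}(q_H)$.*

The proof shows that $x\cdot y\le Cn$ whenever $x$ and $y$ lie in the Voronoi cells of a rank $n$ lattice and its dual. Up to the constant, this contains Banaszczyk's bound [2] on the product of the covering radius and the length of a shortest dual vector. Section 4 shows that Theorem 3.4 is optimal and that it fails for general smooth functions.

For a finite set $A\subset\mathbf Z^n$, let $\mathcal C(A)$ be the cone generated by the matrices $aa^\top$ with $a\in A$. Its members are the Hessians of separable functions $\sum_{a\in A}\varphi_a(a\cdot x)$ with each $\varphi_a''\ge0$.

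**Theorem 3.5.** *For a set $\mathcal H$ of positive definite matrices, $\sup_{H\in\mathcal H}\operatorname{prox}(q_H)$ is finite if and only if $\mathcal H\subseteq\mathcal C(A)$ for some finite $A\subset\mathbf Z^n$. Hence a smooth $f$ has $\operatorname{prox}(f)<\infty$ if and only if all its Hessians lie in one such cone.*

The last theorem of this section does not require smoothness.

**Theorem 3.6.** *Let $f_1,\dots,f_m$ be convex functions with $\operatorname{prox}(f_i)\le P<\infty$. Their infimal convolution has proximity constant at most $2R_nP$. Their sum, if proper, has proximity constant bounded in terms of $n$ and $P$ alone.*

### 3.3 Proofs

Let $h$ be differentiable and convex on $\mathbf R^k$, with no growth assumption, and let $L$ be a lattice. A *step* goes from a point $q$ to $q+\tau w$, where $w\in L$ and $\tau\ge0$. Its *cost* is

$$
w\cdot\bigl(\nabla h(q+\tau w)-\nabla h(q)\bigr)\ge0 .
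$$

Let $d_h(q,q')$ be the infimum of the total cost over finite sequences of steps from $q$ to $q'$. It is symmetric and satisfies the triangle inequality. If $f$ is smooth and $L=\mathbf Z^n$, summing (1) over the steps gives

$$
\|\nabla g(q)-\nabla g(q')\|\le\operatorname{sens}(f)\,d_g(q,q'). \tag{3}
$$

We bound $d_g$ without any assumption on the sensitivity. It is essential in the first lemma that the point $r$ may be arbitrarily far from the cube.

**Lemma 3.7.** *Let $Q=[-1,1]^k$ and assume $L+\frac12Q=\mathbf R^k$. Let $h\ge0$, and let $r$ be a point such that $h\le1$ on $Q\cup\{r\}$ and $\nabla h(r)\cdot(e-r)\ge-1$ for all $e\in Q$. Then $d_h(0,r)\le Ck\log(2k)$.*

*Proof.* By convexity, $h\le1$ on

$$
E=\{sr+e\mid 0\le s\le\tfrac34,\ \|e\|_\infty\le\tfrac14\}.
$$

Consider a step from $q$ to $q'=q+\tau w$ with $\tau>0$. Convexity gives $\tau w\cdot\nabla h(q')\le h(2q'-q)-h(q')$ and $-\tau w\cdot\nabla h(q)\le h(2q-q')-h(q)$. Hence

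$$
2q-q',\ 2q'-q\in E\quad\Longrightarrow\quad\text{the step costs at most }2/\tau. \tag{4}
$$

Note also that every vector is within $\ell_\infty$-distance $\tau/2$ of $\tau L$.

*(a) Leaving $r$.* With $\tau=1/16$, choose $w\in L$ such that $q_1=r+\tau w$ equals $r/2+e_1$ with $\|e_1\|_\infty\le1/32$. Since $q_1+\tau w=2e_1\in Q$, we have $\tau w\cdot\nabla h(q_1)\le1$. Moreover,

$$
\tau w\cdot\nabla h(r)=\tfrac12(2e_1-r)\cdot\nabla h(r)\ge-\tfrac12 .
$$

So this step costs at most $24$.

*(b) Counting bad scales.* Put $u_j=-2^{-j-1}r$ for $j\ge1$. For a positive integer $N$, call $j$ *$N$-good* if there are $\tau\ge N$ and $w\in L$ with $\|\tau w-u_j\|_\infty\le1/N$. We claim that

$$
\text{at most }2k\log_2(3N^2)\text{ indices fail to be }N\text{-good.} \tag{5}
$$

Otherwise there is a finite set $B$ of failing indices, all of one parity, with $2^{|B|}>(3N^2)^k$. For each $S\subseteq B$, reduce $\frac1{2N}\sum_{j\in S}u_j$ modulo $L$ into $\frac12Q$. Divide $\frac12Q$ into $(3N^2)^k$ equal cubes. Two distinct subsets $S,S'$ fall in the same cube.

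Let $j$ be the least index in their symmetric difference, say $j\in S$. Since $1/4+1/16+\dots=1/3$, the difference of the two sums is $\mu u_j/(2N)$ with $2/3\le\mu\le4/3$. Thus

$$
\frac{\mu u_j}{2N}=w+e,\qquad w\in L,\quad\|e\|_\infty\le\frac1{3N^2}.
$$

With $\tau=2N/\mu\in[N,3N]$ we get $\|\tau w-u_j\|_\infty\le1/N$. So $j$ is $N$-good, a contradiction.

*(c) Approaching the cube.* Choose $J\ge1$ with $\|2^{-J}r\|_\infty\le1/8$. Choose $l_0=O(\log(2k))$ with

$$
\sum_{l\ge l_0}2^{-l}\cdot2k\log_2(12\cdot4^l)\le\frac1{64},
$$

and put $N_0=2^{l_0}$. Fix a power of two $N_*\ge\max\{N_0,64J\}$. For each $N_0$-good $j<J$, let $N_j$ be the largest power of two, at most $N_*$, for which $j$ is $N_j$-good. If $N_j<N_*$, then $j$ is not $2N_j$-good. By (5),

$$
\sum_j\frac1{N_j}\le\frac1{64}+\frac J{N_*}\le\frac1{32}. \tag{6}
$$

We now construct $q_j=2^{-j}r+e_j$ for $j\le J$.

- If $j$ is $N_0$-good, take the step $\tau w$ that shows it to be $N_j$-good. Then $\|e_{j+1}-e_j\|_\infty\le1/N_j$.
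- Otherwise take a step with $\tau=1/16$ and $\|e_{j+1}\|_\infty\le1/32$.

By (6), $\|e_j\|_\infty\le1/16$ for all $j$. Therefore both

$$
2q_j-q_{j+1}=\tfrac32\,2^{-j}r+2e_j-e_{j+1}\quad\text{and}\quad2q_{j+1}-q_j=2e_{j+1}-e_j
$$

lie in $E$, and (4) applies. The steps of the first kind cost at most $1/16$ in total. Those of the second kind cost at most $32$ each, and by (5) there are $O(k\log(2k))$ of them. We arrive at $q_J\in\frac14Q$.

*(d) Reaching $0$.* For each vertex $s$ of $Q$, there is a point $w\in L$ within $\ell_\infty$-distance $1/2$ of $\frac32s$. It lies in $2Q$ and satisfies $w_is_i\ge1$ for all $i$. So the maximum of any linear function on $L\cap2Q$ is at least its maximum on $Q$, which means $Q\subseteq\operatorname{conv}(L\cap2Q)$.

By Carathéodory's theorem, $q_J=\sum_{i=1}^{k+1}\tau_iw_i$ with $w_i\in L\cap2Q$, $\tau_i\ge0$ and $\sum_i\tau_i\le1/4$. All partial sums lie in $\frac12Q$. For $y\in\frac12Q$ we have $y\pm w_i/4\in Q$, and hence $|w_i\cdot\nabla h(y)|\le4$. These $k+1$ steps join $0$ to $q_J$ and cost at most $8$ each. $\square$

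**Lemma 3.8.** *Let $f$ be smooth, with $f(0)=0$ and $f\ge0$ on $\mathbf Z^n$. Then $d_g(0,\nabla f(0))\le R_n$ for the lattice $\mathbf Z^n$.*

*Proof.* We have $g\ge0$, and $g$ vanishes only at $\nabla f(0)$. Write $\omega=\omega_n$. We choose linearly independent integer vectors $w_1,w_2,\dots$ in turn. Let $U_k$ be the span of the first $k$ of them, let $r_k$ minimize $g$ on $U_k$, and put $t_k=g(r_k)$. Thus $r_0=0$ and $t_0\ge t_1\ge\cdots$. We stop when $t_k=0$. This happens for some $k\le n$, and then $r_k=\nabla f(0)$.

*(a) Choice of $w_k$.* Suppose $t=t_{k-1}>0$. Put $W=U_{k-1}^\perp$ and $y=\nabla g(r_{k-1})$. Then $y\in W$ and $\nabla f(y)=r_{k-1}\in U_{k-1}$. So $y$ minimizes $f$ on $W$, and $f(y)=-t$.

The body $K=\{x\in W\mid f(x)\le0\}$ has no integer point in its relative interior, where $f<0$. The dual lattice of $\mathbf Z^n\cap W$ consists of the restrictions of integer linear functions to $W$. Theorem 2.1 therefore gives $w_k\in\mathbf Z^n\setminus U_{k-1}$ for which $K$ has width at most $\omega$. Since $0\in K$, we have $|w_k\cdot x|\le\omega$ on $K$.

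*(b) A chord of a level set of $g$.* Let $\sigma=\pm t/\omega$. We claim that

$$
\sigma w_k\cdot x-f(x)\le2t\qquad(x\in W). \tag{7}
$$

This is clear on $K$. Outside $K$, write $x=y+\lambda(x'-y)$ with $\lambda>1$, $x'\in K$ and $f(x')=0$. Convexity gives $f(x)\ge(\lambda-1)t$, while

$$
\sigma w_k\cdot x=\sigma w_k\cdot x'+(\lambda-1)\sigma w_k\cdot(x'-y)\le t+(\lambda-1)t .
$$

This proves (7).

If $q$ minimizes $g$ on $\sigma w_k+U_{k-1}$, then $x=\nabla g(q)$ lies in $W$, and $g(q)=\sigma w_k\cdot x-f(x)\le2t$. Taking both signs of $\sigma$, we obtain $m_k\in U_{k-1}$ and $b_k\in w_k+U_{k-1}$ with

$$
g\Bigl(m_k\pm\frac{t_{k-1}}{\omega}\,b_k\Bigr)\le2t_{k-1}. \tag{8}
$$

*(c) A box in $U_k$.* For $i\le k$, put $\lambda_i=t/t_{i-1}\le1$ and $m_i'=(1-\lambda_i)r_{k-1}+\lambda_im_i\in U_{k-1}$. Convexity and (8) for the index $i$ give $g(m_i'\pm(t/\omega)b_i)\le3t$.

Let $c\in U_{k-1}$ be the average of $m_1',\dots,m_k'$. Put $\rho=t/(k\omega)$, and let $B$ be the matrix with columns $b_1,\dots,b_k$. Averaging the $k$ chords shows that

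$$
h(\xi)=\frac{g(c+\rho B\xi)}{3t}\qquad(\xi\in\mathbf R^k)
$$

satisfies $h\le1$ on $Q$.

Let $L$ be the lattice generated by the coordinate vectors of $w_1,\dots,w_k$ in the basis $b_1,\dots,b_k$. These form a triangular matrix with unit diagonal, so rounding one coordinate at a time gives $L+\frac12Q=\mathbf R^k$. A step for $h$ in direction $\ell\in L$ is a step for $g$ in the integer direction $B\ell$. Its cost for $g$ is $3t/\rho=3k\omega$ times its cost for $h$.

*(d) Joining $r_{k-1}$ to $r_k$.* We apply Lemma 3.7 to the coordinate vectors of both points. At each of them $h\le1/3$. At the one representing $r_k$, the gradient of $h$ vanishes. At the one representing $r_{k-1}$, say $r$, we use $y\perp U_{k-1}$ to get

$$
|\nabla h(r)\cdot(e-r)|=\frac{|y\cdot(c+\rho Be-r_{k-1})|}{3t}=\frac{\rho\,|e_k|\,|w_k\cdot y|}{3t}\le\frac1{3k}\qquad(e\in Q).
$$

Both points are thus joined to $c$, and $d_g(r_{k-1},r_k)\le Ck^2\omega\log(2k)$. Summing over $k\le n$ proves the lemma. $\square$

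The next lemma removes the smoothness assumption.

**Lemma 3.9.** *Let $1\le\kappa<\infty$ and $\operatorname{sens}(f)\le\kappa$. There are smooth functions $f_\delta\le f$, for $\delta>0$, with $\operatorname{sens}(f_\delta)\le\kappa$, whose conjugates $g_\delta$ converge to $g$ locally uniformly as $\delta\to0$. They have superlinear growth uniformly for $\delta\le1$, and $x_\delta\to x$ implies $\liminf f_\delta(x_\delta)\ge f(x)$.*

*Proof.* Let $\eta_\delta$ be a symmetric $C^\infty$ probability density supported in the ball of radius $\delta$. Put $g_\delta=g*\eta_\delta+\frac\delta2|\cdot|^2$, and let $f_\delta$ be its conjugate. Jensen's inequality gives $g_\delta\ge g$, so $f_\delta\le f$.

For almost every $u$, inequality (1) holds with $x=\nabla g(p-u)$ and $x'=\nabla g(p+\tau w-u)$. Integration gives (1) for the gradients of $g*\eta_\delta$. The quadratic term also satisfies (1), because $\|w\|\le\|w\|_1\le|w|^2$ for integer $w$. Hence $\operatorname{sens}(f_\delta)\le\kappa$.

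The remaining statements follow from $f_\delta(x)\ge q\cdot x-g_\delta(q)$ for all $q$. $\square$

*Proof for Theorem 3.1.* Let $\kappa=\operatorname{sens}(f)<\infty$. If $\kappa<1$, then (1) with unit vectors $w$ shows that each $g*\eta_\delta$ has constant gradient. So $g$ is affine, $\operatorname{dom}f$ is a point, and $\operatorname{prox}(f)=0$.

Assume $\kappa\ge1$ and put $R=R_n\kappa$. By invariance we may take $p=0$ and $\Gamma=\mathbf Z^n$.

If $f$ is smooth, move any integer minimizer to $0$ and normalize $f(0)=0$. The continuous minimizer is $\nabla g(0)$, and $\nabla g(\nabla f(0))=0$. Lemma 3.8 and (3) give $\|\nabla g(0)\|\le R$.

For general $f$, let $\bar x$ be a continuous minimizer, and take $f_\delta$ from Lemma 3.9. Let $p_\delta$ minimize $g_\delta(q)-\bar x\cdot q+\frac12|q|^2$. Since $\bar x\in\partial g(0)$, the limiting function has the unique minimizer $0$, so $p_\delta\to0$.

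The minimizer of $f_\delta[-p_\delta]$ is $\nabla g_\delta(p_\delta)=\bar x-p_\delta$. By the smooth case, an integer minimizer $z_\delta$ of this function is within distance $R$ of it. Along a subsequence, $z_\delta$ is a fixed point $z$, and $\|z-\bar x\|\le R$. For every $v\in\mathbf Z^n$,

$$
f(z)\le\liminf f_\delta[-p_\delta](z)\le\liminf f_\delta[-p_\delta](v)\le f(v).
$$

Thus $z$ is an integer minimizer of $f$.

For the other direction, note that the integer minimizers form a finite set. Let $z$ be a vertex of its convex hull. For a suitable $u$ and all small $\varepsilon>0$, $z$ is the only integer minimizer of $f[-\varepsilon u]$. By what we have proved, every continuous minimizer of $f[-\varepsilon u]$ is within distance $R$ of $z$. A limit point as $\varepsilon\to0$ minimizes $f$. Since $\arg\min f$ is convex, convex combinations give the assertion for the remaining integer minimizers. $\square$

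*Proof for Theorem 3.2.* Take $x\ne x'$ as in (SENS), and put $F=f[-p]$ and $\beta=w\cdot(x'-x)$. Uniqueness of the two minimizers gives $0<F(x')-F(x)<\tau\beta$. So there is $\sigma\in(0,\tau)$ for which $F_\sigma=F[-\sigma w]$ takes the same value at $x$ and $x'$.

If $y\ne x$ and $w\cdot y\le w\cdot x$, then $F_\sigma(y)>F_\sigma(x)$, because $x$ is the unique minimizer of $F$. If $y\ne x'$ and $w\cdot y\ge w\cdot x'$, then $F_\sigma(y)>F_\sigma(x')$, because $x'$ is the unique minimizer of $F[-\tau w]$.

Let $\alpha>\beta$. On a grid of spacing $\alpha$, the values of $w\cdot y$ differ by multiples of $\alpha$. Hence $x$ is the unique minimizer of $F_\sigma$ on $x+\alpha\mathbf Z^n$, and $x'$ is its unique minimizer on $x'+\alpha\mathbf Z^n$. By superlinear growth, both statements persist under small linear perturbations.

Choose such a perturbation with a unique continuous minimizer. That point is within distance $\alpha\operatorname{prox}(f)$ of both $x$ and $x'$. Letting $\alpha\downarrow\beta$ gives $\|x'-x\|\le2\beta\operatorname{prox}(f)$. $\square$

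*Proof for Theorem 3.3.* In (SENS) we have $x'-x=\int_0^\tau\nabla^2g(p+sw)\,w\,ds$. This gives "$\le$" in (2). Dividing (1) by $\tau$ and letting $\tau\to0$ gives "$\ge$". Thus $\operatorname{sens}(f)=\sup_x\operatorname{sens}(q_{H(x)})$, and Theorems 3.1 and 3.2 give the last statement. $\square$

*Proof for Theorem 3.4.* The Voronoi cell of a lattice $L$ is

$$
\mathcal V(L)=\{x\in\operatorname{span}L\mid 2v\cdot x\le|v|^2\ \ (v\in L)\}.
$$

Let $L$ have rank $n$, and let $x\in\mathcal V(L)$ and $y\in\mathcal V(L^*)$. Take the chain of Theorem 2.2. Let $E_j$ be the orthogonal complement of $L_{j-1}$ in $\operatorname{span}L_j$, and put $d_j=\dim E_j$.

Rounding successively in $E_j,\dots,E_1$ bounds the squared covering radius of $L_j$ by $C\sum_{i\le j}d_ir_i^2$. The projection of $x$ onto $\operatorname{span}L_j$ lies in $\mathcal V(L_j)$, so its squared length obeys the same bound. The sublattices $L^*\cap L_j^\perp$ form a chain with the dual quotients. So the projection of $y$ onto $L_{j-1}^\perp$ has squared length at most $C\sum_{i\ge j}d_ir_i^{-2}$.

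For $l\in\mathbf Z$, group the spaces $E_j$ with $2^l\le r_j<2^{l+1}$. Let $D_l$ be their total dimension, and let $x_l,y_l$ be the components of $x,y$ in their sum. Then

$$
|x_l|^2\le C\sum_{i\le l}4^iD_i,\qquad|y_l|^2\le C\sum_{i\ge l}4^{-i}D_i .
$$

Hence $\sum_l4^{-l}|x_l|^2\le Cn$ and $\sum_l4^l|y_l|^2\le Cn$. The Cauchy–Schwarz inequality gives $x\cdot y\le Cn$.

Now take $L=H^{1/2}\mathbf Z^n$ and $\kappa=\operatorname{sens}(q_H)$. If $\bar x$ and $z$ are continuous and integer minimizers of $q_H[-p]$, then $H^{1/2}(\bar x-z)\in\mathcal V(L)$. If $a$ has dual norm at most $1$, then (2) says that $H^{-1/2}a/(2\kappa)\in\mathcal V(L^*)$. Thus $a\cdot(\bar x-z)\le Cn\kappa$. Other grids are handled by translation and dilation. $\square$

*Proof for Theorem 3.5.* For sufficiency we use a sign-compatible decomposition, as in [5, 7]. Let $H=\sum_{a\in A}c_aaa^\top$ be positive definite, with $c_a\ge0$. Let $0\ne w\in\mathbf Z^n$ and $x=H^{-1}w$.

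Consider the cone of vectors $u$ such that each $a\cdot u$ is zero or has the sign of $a\cdot x$. Only finitely many such cones occur, and they are rational. So they are generated by integer vectors of norm at most some $D=D(A)$. Write $x=\sum_i\lambda_iu_i$ with $\lambda_i>0$ and nonzero generators $u_i$. The integer

$$
w\cdot u_i=\sum_ac_a(a\cdot x)(a\cdot u_i)
$$

is positive, since all terms are nonnegative and $H$ is positive definite. Therefore $\|x\|\le D\sum_i\lambda_i\le D\,w\cdot x$. This proves

$$
\operatorname{sens}(q_H)\le D(A)\qquad\text{for all positive definite }H\in\mathcal C(A), \tag{9}
$$

and Theorem 3.1 applies.

For necessity, suppose $\operatorname{prox}(q_H)\le P$. Take $V$ and $M$ from Theorem 2.3, and let $v_k$ be a column of $V$. For $u=V\xi$ with $\xi\in\mathbf Z^n$,

$$
v_k^\top Hu=\sum_jM_{kj}\xi_j\le\sum_jM_{jj}\xi_j^2\le c_n^{-1}u^\top Hu .
$$

So $0$ is an integer minimizer of $u\mapsto q_H(u-c_nv_k/2)$, which gives $\|v_k\|\le2P/c_n$. Only finitely many matrices $V$ can therefore occur.

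Each cone $V^{-\top}\mathcal M_nV^{-1}$ is generated by finitely many rational positive semidefinite matrices. By completing squares, each generator is a nonnegative combination of matrices $aa^\top$ with $a\in\mathbf Z^n$. Collecting these vectors gives $A$. The statement about $f$ follows from Theorem 3.3. $\square$

*Proof for Theorem 3.6.* By Theorem 3.2, $\operatorname{sens}(f_i)\le2P$. The infimal convolution is closed and has conjugate $g_1+\dots+g_m$. Where this sum is differentiable, so is every $g_i$. Adding the inequalities (1) shows that the convolution has sensitivity at most $2P$, and Theorem 3.1 applies.

For the sum $F$, apply Lemma 3.9 to each $f_i$ with $\kappa=\max\{1,2P\}$. By Theorems 3.1, 3.3 and 3.5, the Hessians of all the $f_{i,\delta}$ lie in one cone $\mathcal C(A)$ that depends only on $n$ and $P$. So do the Hessians of $F_\delta=\sum_if_{i,\delta}$. By (2) and (9), $\operatorname{sens}(F_\delta)\le D(A)$.

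The convergence statements of Lemma 3.9 imply that a unique minimizer of $F[-p]$ is the limit of the minimizers of $F_\delta[-p]$. Hence $\operatorname{sens}(F)\le D(A)$, and Theorem 3.1 applies again. $\square$

## 4 Examples

### 4.1 L-Convex and M-Convex Functions

We use the definitions in [14].

**Proposition 4.1.** *For the $\ell_\infty$-norm, every L$^\natural$-convex or M$^\natural$-convex function of superlinear growth has sensitivity at most $1$.*

*Proof.* Let $f$ be L$^\natural$-convex. Translation submodularity says that

$$
f(x)+f(y)\ge f(x+v)+f(y-v),\qquad v=(y-x-\alpha\mathbf 1)^+,\quad\alpha\ge0. \tag{10}
$$

Take $x\ne x'$ as in (SENS) and put $d=x'-x$. Suppose that $\alpha\ge0$ and that $X=\{i\mid d_i>\alpha\}$ is nonempty. Put

$$
\varepsilon=\min_{i\in X}(d_i-\alpha),\qquad m=\varepsilon\chi_X,\qquad u=(d-(\alpha+\varepsilon)\mathbf 1)^+ .
$$

By (10), $x+u$ and $x+u+m$ lie in $\operatorname{dom}f$. Apply (10) to the pair $(x,x+u+m)$ with parameter $\varepsilon$, and to the pair $(x+u,x')$ with parameter $\alpha$. Adding the results gives

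$$
f(x)+f(x')\ge f(x+m)+f(x'-m).
$$

Uniqueness of the two minimizers forces $w\cdot m>0$, and hence $w\cdot\chi_X\ge1$. Integrating over $\alpha$ gives $w\cdot d^+\ge\|d^+\|_\infty$. The negative part is symmetric, so $w\cdot d\ge\|d\|_\infty$.

If $f$ is M$^\natural$-convex, then $g$ is L$^\natural$-convex [15], and so is $g*\eta_\delta$. The Hessian $G$ of the latter has nonpositive off-diagonal entries and nonnegative row sums. Thus $G=\sum_vc_vvv^\top$ with $c_v\ge0$, where $v$ ranges over the vectors $\chi_i$ and $\chi_i-\chi_j$. For $w\in\mathbf Z^n$,

$$
\|Gw\|_\infty\le\sum_vc_v|v\cdot w|\le\sum_vc_v(v\cdot w)^2=w^\top Gw .
$$

Integrating along $w$ and letting $\delta\to0$ gives (1) with $\kappa=1$. $\square$

Together with Theorem 3.1 and the proof of Theorem 3.6, this gives the $\ell_\infty$ proximity bound $R_n$ for the infimal convolution of any number of such functions, of both kinds.

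The L$^\natural$-convex function $\sum_{i=1}^n(x_i-x_{i-1}-\frac12)^2$, with $x_0=0$, has the integer minimizer $0$. Its continuous minimizer has $x_n=n/2$. Hence the factor in Theorem 3.4 has the optimal order.

### 4.2 A Superlinear Gap

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for all large $n$, some smooth $f$ satisfies $0<\operatorname{sens}(f)<\infty$ and $\operatorname{prox}(f)\ge c\,n^{3/2}\operatorname{sens}(f)$.*

*Proof.* Put $k=n-2$ and $a=1/(4\sqrt{2\pi e})$. We write $C_k$ for constants that depend only on $k$ and on the lattice chosen below.

*(a) The lattice.* A ball of radius $a\sqrt k$ in $\mathbf R^k$ has volume at most $4^{-k}$. By the Minkowski–Hlawka theorem [6], some lattice $\Lambda$ of determinant $1$ has no nonzero vector shorter than $a\sqrt k$. Choosing $\theta$ uniformly modulo $\Lambda^*$ and taking a union bound, we find $\theta$ with

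$$
\operatorname{dist}(m\theta,\Lambda^*)\ge a\sqrt k\qquad(m\in\mathbf Z,\ 0<|m|\le2^k). \tag{11}
$$

We work with the lattice

$$
\{(x,y,\zeta)\mid x\in\Lambda,\ y+\theta\cdot x\in\mathbf Z,\ \zeta\in\mathbf Z\}.
$$

Its dual consists of the vectors $w=(u,m,l)$ with $m,l\in\mathbf Z$ and $u\in m\theta+\Lambda^*$. A linear change of the first $k+1$ coordinates identifies the lattice with $\mathbf Z^n$. Under this identification, $|\zeta|\le\|(x,y,\zeta)\|\le|\zeta|+C_k(|x|+|y|)$.

*(b) The first $k+1$ variables.* Put $S=2^{k/2}$ and $\Delta=a^2/(2k)$. Define $\gamma:\mathbf R\to\mathbf R$ by

$$
\gamma(S)=\gamma'(S)=0,\qquad\gamma''(s)=\frac{\Delta}{\max\{1,\min\{|s|,S\}\}^2}.
$$

Then $|\gamma'(s)|\le\Delta/s$ on $[1,S]$ and $|\gamma'|\le3\Delta$ on $[-1,1]$. For large $k$, this gives $\gamma\le\Delta(6+\ln S)\le a^2/2$ on $[-1,1]$.

Let $g_0(q,s)=\frac k2|q|^2+\gamma(s)$, and let $f_0$ be its conjugate. Then $f_0(0,0)=0$, and

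$$
f_0(x,y)\ge\frac{|x|^2}{2k}+|y|-\frac{a^2}2 .
$$

Hence $f_0(x,y)\ge0$ at every lattice point.

Put $\beta=ak\sqrt\Delta=a^2\sqrt{k/2}$. Choose a $C^2$ function $\Phi$ such that $\Phi'$ is supported in $[1,S]$, $0\le\Phi'(s)\le\beta/s$ on $[1,S]$, $\Phi(S)=0$, and $|\Phi(0)|\ge\frac12\beta\ln S$. For every dual lattice vector,

$$
\Phi'(s)\,|m|\le k|u|^2+\gamma''(s)\,m^2. \tag{12}
$$

It suffices to check this for $s\in[1,S]$ and $m\ne0$. If $|m|\le S^2$, then by (11) the right side is at least $a^2k^2+\Delta m^2/s^2\ge2\beta|m|/s$. If $|m|>S^2$, it is at least $\Delta S|m|/s$, and $\Delta S\ge\beta$ for large $k$.

*(c) The last variable.* Let $f$ be the conjugate of

$$
g(q,s,\sigma)=g_0(q,s)+M\varepsilon\sin(\sigma/\varepsilon)\,\Phi(s)+\tfrac12T\sigma^2 .
$$

We choose $M$ large in terms of $C_k$, then $\varepsilon$ small, and then $T\ge M\max\Phi'$ large. The function $\gamma''$ is bounded away from zero, and $\Phi,\Phi',\Phi''$ are bounded. So we can arrange that the Hessian $G$ of $g$ satisfies

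$$
\tfrac12G_0\preceq G\preceq2G_0,\qquad G_0=\operatorname{diag}(kI,\gamma''(s),T).
$$

In particular, $f$ is smooth.

Let $w=(u,m,l)$ be a dual lattice vector and put $N=w^\top G_0w$. By (12), the last component of $Gw$ has absolute value at most

$$
M\Phi'(s)|m|+2T|l|\le(M+2)N .
$$

The other two components have total size at most

$$
k|u|+2\gamma''(s)|m|+T|l|\le C_kN .
$$

Here we used that $(u,m)$ lies in a fixed lattice, so that $|u|\le C_k(|u|^2+m^2)$. Thus $\|Gw\|\le2MN\le4M\,w^\top Gw$ for large $M$. By (2), $0<\operatorname{sens}(f)\le4M$.

Setting $\sigma=0$ in the definition of the conjugate gives $f(x,y,\zeta)\ge f_0(x,y)$. Since $g$ and $\nabla g$ vanish at $(0,S,0)$, we have $f(0)=0$. So $0$ minimizes $f$ on the lattice. The continuous minimizer is $\nabla g(0)$, whose last coordinate is $M\Phi(0)$. Therefore

$$
\operatorname{prox}(f)\ge\tfrac12M\beta\ln S=\Omega(Mk^{3/2}). \qquad\square
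$$

By Theorems 3.3 and 3.4, the proximity constant of this function exceeds that of every one of its quadratic approximations by a factor $\Omega(\sqrt n)$. A polynomial loss in the second statement of Theorem 3.3 is therefore unavoidable.
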